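\documentclass{ifacconf}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{natbib}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{\geq0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\begin{frontmatter}

\title{A short feasibility proof for funnel control with constant intermediate gains}
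\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Dennstädt's theorem on low-complexity
funnel control of non-linear functional differential systems of any order,
with the high-gain property and bounded-input bounded-output internal dynamics.
The proof uses one variation-of-constants estimate and one scalar differential
inequality. For funnel boundaries with $\dot\psi\geq-\alpha\psi+\beta$ and
admissible initial errors, it lowers the required gain from $\alpha+2$ to
$\max\{1,\alpha\}$. Two conditions used tacitly in the original proof are made
explicit: the feedback is defined at the initial time $t_0$ and, for the funnel
bound, $\psi(t_0)\geq\beta/\alpha$. The theorem is false if either is omitted.
We also determine exactly when the funnel bound survives without the second.
\end{abstract}

\end{frontmatter}

\section{Introduction}
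\emph{Funnel control} goes back to \cite{IRS02}. It keeps the tracking error of
an unknown system inside a prescribed time-varying bound by means of a gain that
becomes singular at that bound. For systems of order $r>1$, the designs of
\cite{BLR18} and \cite{BIR21} nest $r$ such gains. \cite{Den25} showed that all
but the last can be replaced by a constant~$k$. His Theorem~4.1 is the subject
of this paper.

The original proof has a linear and a non-linear part. The linear part bounds
the intermediate errors. It follows \cite[Lemma~3.2]{BD24}, and the same method
appears in \cite[Sec.~2.3]{Den26}. One selects the last error that violates its
bound and derives a contradiction from a quadratic estimate, in two separate
cases. \cite{Ber25} also uses quadratic estimates, for an input-constrained
controller with constant gains. The non-linear part follows
\cite[Thm.~1.9]{BIR21}. It bounds the higher derivatives of the intermediate
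errors by a doubly indexed recursion and ends with a third contradiction
argument. A brief proof is available for first-order ordinary differential
equations with a positive scalar input gain, see \cite[Thm.~1]{BGM26}, but it
does not cover the present system class.

In \emph{sliding mode control}, it is classical to recover the tracking error
$e$ from $(\ddt+k)^{r-1}e$ through a chain of first-order filters and to
estimate these by convolution, see \cite[Sec.~7.1]{SL91}. Such filtered errors
also occur in prescribed performance control, see \cite{MJ22,GVKB26}, and in
funnel control, see \cite{CK19}. We borrow this idea.

Our proof compares both the error and the funnel boundary $\psi$ with the radius
$\rho=\beta/\alpha$ at which the feedback is singular. Here $\alpha,\beta$ are
the constants in $\dot\psi\geq-\alpha\psi+\beta$. The excess of $\|e\|$ over
$\rho$ decays at rate at least $k$, and the excess of $\psi$ over $\rho$ decays
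at rate at most $\alpha$. This comparison replaces both contradiction arguments
of the linear part, and it needs only $k\geq\max\{1,\alpha\}$. The recursion for
the derivatives is not needed at all. What remains is the level-set argument of
\cite{IRS02,BIR21}, which we carry out at a single time instant.

The printed theorem needs two corrections, both of which its proof already uses.
For $r=1$ the initial error must be smaller than $\rho$, and the funnel bound
relies on $\psi(t_0)\geq\rho$. Section~\ref{Sec:Ex} gives counterexamples to
the uncorrected statement. It also proves the funnel bound for every choice of
design parameters for which that bound is true.

\subsubsection{Nomenclature:}
We write $\Rp=[0,\infty)$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the
Euclidean inner product and norm. The spaces $\cC^p$, $L^\infty$,
$L^\infty_{\mathrm{loc}}$ and $W^{p,\infty}$ have their usual meaning, and
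Sobolev functions are identified with their continuous representatives.
``Almost everywhere'' is abbreviated to a.e.

\section{Problem formulation}
The setting is that of \cite{Den25}. The system is
\begin{equation}\label{eq:Sys}
\begin{aligned}
  y^{(r)}(t)&=f\big(d(t),\oT(\chi_r(y))(t),u(t)\big),\\
  y|_{[0,t_0]}&=y^0\in\cC^{r-1}([0,t_0],\R^m),
\end{aligned}
\end{equation}
where $\chi_r(y):=(y,\dot y,\ldots,y^{(r-1)})$, $t_0\geq0$, and
$u(t),y(t)\in\R^m$. If $t_0=0$, the initial datum is a vector
$\chi_r(y)(0)\in\R^{rm}$.

\begin{definition}\label{Def:Op}
An operator
$\oT:\cC(\Rp,\R^n)\to L^\infty_{\mathrm{loc}}([t_0,\infty),\R^q)$
lies in $\cT^{n,q}_{t_0}$ if it has these three properties.
\begin{itemize}
\item \emph{Causality}: if $z_1=z_2$ on $[0,\tau]$ with $\tau\geq t_0$, then
$\oT(z_1)=\oT(z_2)$ on $[t_0,\tau]$.
\item \emph{Local Lipschitz}: for $\tau\geq t_0$ and $x\in\cC([0,\tau],\R^n)$
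there are $\Delta,\delta,c>0$ such that, with $I=[\tau,\tau+\Delta]$,
\[
  \esssup_I\|\oT(z_1)-\oT(z_2)\|\leq c\,\sup_I\|z_1-z_2\|
\]
for all continuous extensions $z_1,z_2$ of $x$ that satisfy
$\|z_j-x(\tau)\|<\delta$ on $I$.
\item \emph{Bounded-input bounded-output (BIBO)}: for each $c_0>0$ there is
$c_1>0$ such that $\|z\|_\infty\leq c_0$ implies $\|\oT(z)\|_\infty\leq c_1$.
\end{itemize}
\end{definition}

For a continuous $x$ given only on $[0,\omega)$, one defines $\oT(x)$ on
$[t_0,\tau]$, $\tau<\omega$, by continuing $x$ constantly after~$\tau$.
Causality makes this consistent. The BIBO property carries over, since $c_1$
does not depend on $\tau$.

\begin{definition}\label{Def:Sys}
We write $(d,f,\oT)\in\cN^{m,r}$ if $d\in L^\infty([t_0,\infty),\R^p)$,
$\oT\in\cT^{rm,q}_{t_0}$, and $f\in\cC(\R^p\times\R^q\times\R^m,\R^m)$ has the
\emph{high-gain property}. This means that, for some $\nu\in(0,1)$ and all
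non-empty compact $K_p\subset\R^p$, $K_q\subset\R^q$, the function
\begin{equation}\label{eq:h}
  \mathfrak h(s):=
  \min_{\substack{\delta\in K_p,\ z\in K_q\\ \nu\leq\|v\|\leq1}}
  \langle v,f(\delta,z,-sv)\rangle,\qquad s\in\R,
\end{equation}
is unbounded above.
\end{definition}

As the minimum of a continuous function over a fixed compact set,
$\mathfrak h$ is continuous.

\subsection{Control objective}
Given $\yr\in W^{r,\infty}(\Rp,\R^m)$, the error $e:=y-\yr$ is to satisfy
$\|e(t)\|<\psi(t)$ for $t\geq t_0$. The boundary $\psi$ is taken from the class
$\cG$ of all $\psi\in W^{1,\infty}(\Rp,\R)$ with $\inf\psi>0$ and
$\dot\psi\geq-\alpha\psi+\beta$ a.e., for some constants $\alpha,\beta>0$.
Throughout,
\[
  \rho:=\beta/\alpha .
\]
The differential inequality says that $\me^{\alpha t}(\psi(t)-\rho)$ is
non-decreasing. Hence
\begin{equation}\label{eq:psi}
  \psi(t)-\rho\geq\me^{-\alpha(t-t_0)}\big(\psi(t_0)-\rho\big),\qquad t\geq t_0.
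\end{equation}

\section{Controller design}
Fix $k>0$, a continuous surjection $N:\Rp\to\R$ and a continuous bijection
$\gamma:[0,1)\to[1,\infty)$. The controller of \cite{Den25} is
\begin{equation}\label{eq:FC}
\boxed{
\begin{aligned}
  e_1&=e,\qquad e_{i+1}=\dot e_i+ke_i\quad(1\leq i<r),\\
  u&=N\big(\gamma(\|e_r/\rho\|^2)\big)\,e_r .
\end{aligned}}
\end{equation}
Thus $e_i=(\ddt+k)^{i-1}e$ equals $e^{(i-1)}$ plus a fixed linear combination of
lower derivatives of $e$. In particular, $e_r=\xi_r(\chi_r(e))$ for a linear map
$\xi_r:\R^{rm}\to\R^m$. The input is a continuous function of
$(t,\chi_r(y)(t))$ on the relatively open set
\[
  \cE:=\big\{(t,z)\ \big|\ t\geq t_0,\
  \|\xi_r(z-\chi_r(\yr)(t))\|<\rho\big\}.
\]

\begin{remark}\label{Rem:kappa}
With $w:=e_r/\rho$ and $\kappa(s):=\rho N(\gamma(s^2))$, the feedback reads
$u=\kappa(\|w\|)w$. The continuous function $\kappa:[0,1)\to\R$ is onto. Indeed,
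$N([1,\infty))$ is an interval containing the complement of the bounded set
$N([0,1])$, so it is all of $\R$.
\end{remark}

\section{Funnel control -- main result}
A \emph{solution} of the closed loop \eqref{eq:Sys},~\eqref{eq:FC} is a function
$y\in\cC^{r-1}([0,\omega),\R^m)$, $t_0<\omega\leq\infty$, with the given initial
datum and the following properties on $[t_0,\omega)$: the function
$x:=\chi_r(y)$ is locally absolutely continuous, its graph lies in the domain
$\cE$ of the feedback, and the differential equation holds a.e. So
$\|e_r\|<\rho$ along every solution. A solution is \emph{maximal} if no other
solution extends it.

\begin{theorem}\label{Thm}
Let $(d,f,\oT)\in\cN^{m,r}$, $\yr\in W^{r,\infty}(\Rp,\R^m)$, and $\psi\in\cG$
with constants $\alpha,\beta$. Let
\[
  k\geq\max\{1,\alpha\},
\]
and let the initial datum satisfy
\begin{equation}\label{eq:Init}
\begin{aligned}
  &\|e_1(t_0)\|<\psi(t_0),\qquad \|e_r(t_0)\|<\rho,\\
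  &\|e_i(t_0)\|<\rho\quad(1<i<r).
\end{aligned}
\end{equation}
Then the closed loop \eqref{eq:Sys},~\eqref{eq:FC} has a maximal solution, and
for each maximal solution $y:[0,\omega)\to\R^m$:
\begin{enumerate}[(i)]
\item $\omega=\infty$;
\item $u$ is bounded;
\item if $\psi(t_0)\geq\rho$, then $\|e(t)\|<\psi(t)$ for all $t\geq t_0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{Rem:Diff}
This is \cite[Thm.~4.1]{Den25} with three changes.

(a) The assumption $k\geq\alpha+2$ is weakened.

(b) For $r\geq2$, \eqref{eq:Init} is the original initial condition. For $r=1$,
the original asks only for $\|e(t_0)\|<\psi(t_0)$. This admits
$\rho<\|e(t_0)\|<\psi(t_0)$, in which case the feedback is undefined and there
is no solution.

(c) The condition in (iii) is not printed in the original. The proof of
Lemma~5.1 there uses $\psi>\rho$ as if it followed from $\psi\in\cG$. It does
not, and Example~\ref{Ex} shows that (iii) can fail when $\psi(t_0)<\rho$.
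Proposition~\ref{Prop} settles that case completely.
\end{remark}

\section{Proof of the main result}
In this section the hypotheses of Theorem~\ref{Thm} are in force. The first
lemma contains all that we need about the intermediate errors.

\begin{lemma}\label{Lem:Lin}
Along any solution, for $1\leq i<r$ and $t\in[t_0,\omega)$,
\begin{equation}\label{eq:Lin}
  \|e_i(t)\|-\rho\leq\me^{-k(t-t_0)}\big(\|e_i(t_0)\|-\rho\big).
\end{equation}
\end{lemma}
\begin{pf}
Suppose that $\|e_{i+1}\|<\rho$ on $[t_0,\omega)$, as is the case for $i=r-1$.
Put $\theta:=\me^{-k(t-t_0)}$. Variation of constants in
$\dot e_i=-ke_i+e_{i+1}$ gives
\[
  \|e_i(t)\|\leq\theta\|e_i(t_0)\|+(1-\theta)\rho/k,
\]
and \eqref{eq:Lin} follows from $k\geq1$. If $i\geq2$, the right side
of~\eqref{eq:Lin} is negative. So $\|e_i\|<\rho$, and we may pass to $i-1$.
\hfill$\Box$
\end{pf}

The second lemma is Peano's local existence theorem for the closed loop. It is
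standard, cf.\ \cite[Thm.~B.1]{IR09}, and \cite{Den25} quotes it from there. It
does not involve the high-gain property. For completeness, it is proved in
Appendix~\ref{App}.

\begin{lemma}\label{Lem:Loc}
Let $\tau\geq t_0$ and $x\in\cC([0,\tau],\R^{rm})$ with $(\tau,x(\tau))\in\cE$.
Then $x$ extends continuously to some interval $[0,\tau+h]$, $h>0$, so that on
$[\tau,\tau+h]$ it is absolutely continuous, has its graph in $\cE$, and
satisfies the closed-loop equation for $\chi_r(y)$ a.e.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{Thm}.}
Lemma~\ref{Lem:Loc} with $\tau=t_0$ gives a solution, and Zorn's lemma gives a
maximal one. Let $y:[0,\omega)\to\R^m$ be any maximal solution and $x=\chi_r(y)$.

\noindent\emph{Step 1: The state is bounded.}
By \eqref{eq:Lin} and $\|e_r\|<\rho$, all $e_i$ are bounded. Hence so are,
successively, $e,\dot e,\ldots,e^{(r-1)}$, and therefore $x$. By the BIBO
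property, $(d,\oT(x))$ lies a.e.\ in a compact set $K_p\times K_q$. Moreover,
$\dot e_r-y^{(r)}$ is a linear combination of $\dot e,\ldots,e^{(r-1)}$ and
$\yr^{(r)}$, so its norm is a.e.\ at most some constant~$\lambda$.

\noindent\emph{Step 2: The input is bounded.}
Take $w,\kappa$ from Remark~\ref{Rem:kappa} and put
$H:=\mathfrak h\circ\kappa$. The choice $v=-w$, $s=\kappa(\|w\|)$
in~\eqref{eq:h} gives $-sv=u$. Thus, a.e.\ on the set where $\|w\|\geq\nu$,
\begin{equation}\label{eq:Key}
\begin{aligned}
  \tfrac\rho2\ddt\|w\|^2=\langle w,\dot e_r\rangle
  &\leq\lambda+\langle w,f(d,\oT(x),u)\rangle\\
  &\leq\lambda-H(\|w\|).
\end{aligned}
\end{equation}
The function $H$ is continuous on $[0,1)$, and it is unbounded above because
$\kappa$ is onto. So $H(\eps)>\lambda$ for some $\eps$ with
$\max\{\nu,\|w(t_0)\|\}<\eps<1$. Suppose that $\|w\|$ reaches $\eps$, for the
first time at $t_1>t_0$. By \eqref{eq:Key} and continuity, $\|w\|$ is decreasing
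near $t_1$. This is impossible, as $\|w\|<\eps$ before $t_1$. Hence $\|w\|<\eps$
on $[t_0,\omega)$ and $\|u\|\leq\max_{[0,\eps]}|\kappa|$, which is~(ii).

\noindent\emph{Step 3: The solution is global.}
By Steps 1 and 2 and the continuity of $f$, the derivative $\dot x$ is
essentially bounded on $[t_0,\omega)$. If $\omega<\infty$, then $x$ extends
continuously to $\omega$, with $\|w(\omega)\|\leq\eps<1$. Lemma~\ref{Lem:Loc}
with $\tau=\omega$ then contradicts maximality. This proves~(i).

\noindent\emph{Step 4: The error stays in the funnel.}
If $\psi(t_0)\geq\rho$, then for all $t\geq t_0$
\begin{align*}
  \|e(t)\|-\rho&<\me^{-k(t-t_0)}\big(\psi(t_0)-\rho\big)\\
  &\leq\me^{-\alpha(t-t_0)}\big(\psi(t_0)-\rho\big)\leq\psi(t)-\rho .
\end{align*}
For $r\geq2$, the first inequality follows from \eqref{eq:Lin}
and~\eqref{eq:Init}. For $r=1$, it holds because its left side is negative. The
other two follow from $k\geq\alpha$ and~\eqref{eq:psi}. This proves~(iii).
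\hfill$\Box$

\section{Examples}\label{Sec:Ex}
This section examines the hypotheses of Theorem~\ref{Thm} and is not used in its
proof. All examples are built on the system
\begin{equation}\label{eq:Int}
  y^{(r)}=d+u,\qquad \yr=0.
\end{equation}
It lies in $\cN^{m,r}$, with $\oT=0$, since
$\mathfrak h(s)\geq|s|\nu^2-\max_{\delta\in K_p}\|\delta\|$ for $s<0$.
Let $\zeta\in W^{r,\infty}([t_0,\infty),\R^m)$ be such that
$\zeta_r:=(\ddt+k)^{r-1}\zeta$ has $\sup\|\zeta_r\|<\rho$. Then $\zeta$ is the
tracking error of a solution of \eqref{eq:Int},~\eqref{eq:FC}. To see this,
choose an initial datum with $\chi_r(y)(t_0)=\chi_r(\zeta)(t_0)$ and the bounded
disturbance
\[
  d:=\zeta^{(r)}-N\big(\gamma(\|\zeta_r/\rho\|^2)\big)\zeta_r .
\]
We call such a function $\zeta$ \emph{realisable}.

\begin{example}\label{Ex}
Let $m=1$, $r=2$, $t_0=0$, $\alpha=\beta=0.1$ and $k=3$. Then $\rho=1$ and
$k\geq\alpha+2$. Put
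\[
  \psi(t)=1-0.9\,\me^{-t/10},\qquad \zeta(t)=0.3\,(1-\me^{-3t}).
\]
We have $\dot\psi=-\alpha\psi+\beta$ and $\psi\geq0.1$, so $\psi\in\cG$. Since
$\zeta_2\equiv0.9$ and $\zeta(0)=0$, the function $\zeta$ is realisable and all
printed hypotheses of \cite[Thm.~4.1]{Den25} hold. Yet
$\zeta(1)>0.28>0.19>\psi(1)$.
\end{example}

The argument of Lemma~\ref{Lem:Lin} also yields the exact range of validity of
the funnel bound. Set $b_r\equiv\rho$ and, for $i=r-1,\ldots,1$, define $b_i$ by
\[
  \dot b_i=-kb_i+b_{i+1},\qquad
  b_i(t_0)=\begin{cases}\rho,&i>1,\\ \psi(t_0),&i=1.\end{cases}
\]

\begin{proposition}\label{Prop}
Fix $m,r,t_0$, a boundary $\psi\in\cG$ with its constants, and a
controller~\eqref{eq:FC} with any $k>0$. The following are equivalent.
\begin{enumerate}[(a)]
\item For all systems in $\cN^{m,r}$, all references and all initial data
with~\eqref{eq:Init}, every solution satisfies $\|e\|<\psi$ on $[t_0,\omega)$.
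\item $b_1\leq\psi$ on $[t_0,\infty)$.
\end{enumerate}
\end{proposition}
\begin{pf}
Starting from $\|e_r\|<b_r$, variation of constants gives $\|e_i\|<b_i$ for
$i=r-1,\ldots,1$. So (b) implies (a).

Assume (a) and fix a unit vector $v$. If $r\geq2$ and $0<\vartheta<1$, then
$\zeta=\vartheta b_1v$ has $(\ddt+k)^{i-1}\zeta=\vartheta b_iv$. It is therefore
realisable and satisfies~\eqref{eq:Init}. Hence $\vartheta b_1<\psi$, and
$\vartheta\to1$ gives~(b). If $r=1$ and (b) fails, then $\psi(t_1)<\rho$ for
some $t_1>t_0$. The realisable function
$\zeta(t)=\psi(t_1)\min\{1,\tfrac{t-t_0}{t_1-t_0}\}v$ then contradicts~(a).
\hfill$\Box$
\end{pf}

\begin{remark}
Let $r\geq2$. If $k\geq\alpha\geq1$, then
\[
  \dot\psi+k\psi\geq\beta\geq\rho\geq b_2=\dot b_1+kb_1 .
\]
So (b) holds, and in this case the condition in Theorem~\ref{Thm}(iii) can be
dropped.

The threshold $\max\{1,\alpha\}$ cannot be lowered for $r\geq2$. Take $t_0=0$
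and $\psi(t)=\rho+C\me^{-\alpha t}$ with $C>0$. If $0<k<1$, then
$b_1(t)\to\rho k^{1-r}>\rho$ as $t\to\infty$. If $0<k<\alpha$, then
$b_1(1)\geq C\me^{-k}>\psi(1)$ for large $C$. In both cases (b) fails.
\end{remark}

\section{Conclusion}
Dennstädt's theorem, corrected as in Remark~\ref{Rem:Diff}, follows from two
inequalities. The linear estimate~\eqref{eq:Lin} bounds the state and keeps the
error in the funnel for as long as the feedback is defined. The scalar
inequality~\eqref{eq:Key} keeps the feedback away from its singularity. The
argument works for $k\geq\max\{1,\alpha\}$. For $r\geq2$, no smaller positive
gain serves all boundaries with constants $\alpha,\beta$ and
$\psi(t_0)\geq\beta/\alpha$.

\appendix
\section{Local existence}\label{App}
We prove Lemma~\ref{Lem:Loc} with Schauder's theorem: a continuous self-map of a
non-empty closed convex subset of a Banach space has a fixed point if its image
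is relatively compact.

Let $U:\cE\to\R^m$ be the continuous feedback map. The closed-loop equation for
$z=\chi_r(y)$ is $\dot z=F[z]$, where
\[
  F[z]:=\big(z_2,\ldots,z_r,\,f(d,\oT(z),U(\cdot,z))\big).
\]
Take $\Delta,\delta$ for $x$ from Definition~\ref{Def:Op}. Choose
$0<a<\min\{\Delta,\delta\}$ such that the compact set
$[\tau,\tau+a]\times\{z\mid\|z-x(\tau)\|\leq a\}$ lies in $\cE$. For
$0<h\leq a$, let $X$ be the set of continuous extensions $z$ of $x$ to $\Rp$
that are constant after $\tau+h$ and satisfy $\|z(t)-x(\tau)\|\leq a$ for
$t\geq\tau$. This set is non-empty, convex and closed in the supremum norm.

By the BIBO property and the continuity of $f$ and $U$, there is $M$,
independent of $h$, with $\|F[z]\|\leq M$ a.e.\ on $[\tau,\tau+h]$ for all
$z\in X$. Fix $h$ with $hM\leq a$. Define $P:X\to X$ by $Pz=x$ on $[0,\tau]$ and
\[
  (Pz)(t)=x(\tau)+\int_\tau^{\min\{t,\tau+h\}}F[z](s)\,\mathrm ds,
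  \qquad t\geq\tau .
\]
The map $P$ is continuous, by the Lipschitz property of $\oT$ and dominated
convergence. Each $Pz$ is $M$-Lipschitz on $[\tau,\tau+h]$, so $P(X)$ is
relatively compact by the Arzel\`a--Ascoli theorem. A fixed point of $P$,
restricted to $[0,\tau+h]$, is the required extension. \hfill$\Box$

\end{document}
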